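# A Short Proof of the Momentum Approximation Bound in Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum approximation (MA), introduced by Yu, Song, Wang and Chitnis, reweights the stale aggregates of an asynchronous federated learning server so that they imitate synchronous momentum. Its main guarantee bounds the distance from the MA iterate to a full-participation momentum iterate. The existing proof works through the pairwise correlations of all groups of arriving clients. We show that these correlations need not be computed. Once each arriving update is centered at the mean of its cohort, the error is a martingale plus a sum that Cauchy–Schwarz controls. The resulting proof takes a few lines and improves the term $TG^2$ in the bound to $\min\{T,2\}G^2$. The same decomposition handles staleness matrices of any rank, naive asynchronous momentum, and arrivals without replacement.

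## 1 Introduction

In synchronous federated learning (FL) [2], the slowest sampled client sets the pace of every round. Buffered asynchronous methods such as FedBuff [3] avoid the wait by updating the model as soon as $C$ client updates are available, so each aggregate mixes several model versions. This interferes with server momentum [4], which is meant to weight each update by its age. A similar conflict is known in asynchronous SGD [5].

Yu et al. [1] record the mixing in a staleness matrix $W$ and the desired momentum weights in a matrix $M$. Their method, momentum approximation (MA), combines the aggregates with a matrix $A$ chosen so that $AW\approx M$. Their main theorem [1, Theorem 3.7] bounds the error of MA when $W$ has full rank. Unlike their bound for naive momentum, it does not involve the size of the population update.

The proof in [1] groups clients by dispatch time and arrival time, and centers each group average at the population mean. These errors are correlated. One lemma evaluates their pairwise inner products by cases, and a second expands a fourfold sum and reassembles it. The second lemma is then applied to each row of $A$. This leaves a question: *can the error be decomposed so that there are no correlations to compute?*

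**Contributions.** It can. We center individual updates at their *cohort* mean and read them in order of arrival, which makes them martingale differences.

- We prove the main theorem of [1] under its hypotheses, for every horizon $T$, with a bound that is never larger (Theorem 3.6). The proof consists of one identity and two estimates.
- When arrival counts are independent of the sampled cohorts, a small variation gives the arbitrary-rank bound and the baseline bounds of [1], with no singular value decomposition. At full rank it lowers $TG^2$ to $G^2/T$ (Theorem A.1).
- The argument accounts for the dependence of each model on earlier arrivals. It also extends to the case where each dispatched client reports at most once (Appendix A.2).

## 2 Background

There are $m$ clients, and client $k$ maps a model $\theta\in\mathbb R^n$ to an update $\Delta_k(\theta)$. The initial model $\theta_1$ is fixed. At iteration $t=1,\dots,T$, the server draws a fresh uniform *cohort* $\mathcal K_t$ of $K$ clients and sends them $\theta_t$. The cohort mean and the population mean are
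$$
d_t=\frac1K\sum_{k\in\mathcal K_t}\Delta_k(\theta_t),\qquad d_t^\star=\frac1m\sum_{k=1}^m\Delta_k(\theta_t).
$$

**Buffered aggregation.** Buffer $t$ holds $C$ updates, of which $C_{t,s}$ were computed from $\theta_s$, where $s\le t$. We call the random array $(C_{t,s})$ the *schedule*. Number the slots of each buffer in order of model version. Slot $(t,j)$ then has a version $s(t,j)$, determined by the schedule, and a client $k(t,j)\in\mathcal K_{s(t,j)}$. For a down-scaling exponent $p\ge0$, the aggregate is
$$
r_t=\frac1C\sum_{j=1}^C\big(t-s(t,j)+1\big)^{-p}\,\Delta_{k(t,j)}(\theta_{s(t,j)}).
$$

**Momentum approximation.** For $\beta\in[0,1)$, define lower-triangular $T\times T$ matrices by
$$
W_{t,s}=(t-s+1)^{-p}\,\frac{C_{t,s}}C,\qquad M_{t,s}=(1-\beta)\beta^{t-s}\qquad(s\le t).
$$
Given a lower-triangular matrix $A$ determined by the schedule, the server runs
$$
\theta_{i+1}=\theta_i-\eta\sum_{t\le i}A_{i,t}\,r_t. \tag{1}
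$$
Naive asynchronous momentum is the choice $A=M$. In MA, row $i$ of $A$ is the least-norm minimizer of $\|a^\top W-M_{[i,:]}\|$ over vectors $a$ supported on $\{1,\dots,i\}$. If $W$ has full rank, then $MW^{-1}$ is lower triangular, so MA has $AW=M$.

**Martingale differences.** Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_L$ be $\sigma$-fields, and let $X_l$ be $\mathcal F_l$-measurable random vectors with $\mathbb E[X_l\mid\mathcal F_{l-1}]=0$. For $l'<l$, conditioning on $\mathcal F_{l-1}$ gives $\mathbb E\langle X_{l'},X_l\rangle=0$. Hence
$$
\mathbb E\Big\|\sum_lX_l\Big\|^2=\sum_l\mathbb E\|X_l\|^2. \tag{2}
$$
All random variables in this paper take finitely many values, so all expectations exist.

## 3 Bounding the Error of Momentum Approximation

We first decompose the error of (1) and then state the bound.

**Notation and assumptions.** Unmarked norms are Euclidean, and $\mathbf 1$ is the all-ones vector. The matrices $R,D,D^\star$ have columns $r_t,d_t,d_t^\star$. Following [1], we compare
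$$
\theta_{T+1}=\theta_1-\eta RA^\top\mathbf 1\qquad\text{with}\qquad\theta^\star_{T+1}=\theta_1-\eta D^\star M^\top\mathbf 1,
$$
where $D^\star$ is evaluated along the algorithm's own trajectory. Let $\mathcal H$ denote the schedule together with all the cohorts. The assumptions are those of [1], with the same numbering.

**Assumption 3.1** (Population mean). For every $t$, $\|d_t^\star\|\le S$.

**Assumption 3.2** (Population variance). For every $t$, $\frac1m\sum_{k=1}^m\|\Delta_k(\theta_t)-d_t^\star\|^2\le G^2$.

**Assumption 3.3** (Cohort variance). For every $t$, $\frac1K\sum_{k\in\mathcal K_t}\|\Delta_k(\theta_t)-d_t\|^2\le\rho^2$.

**Assumption 3.4** (Random arrivals). Given $\mathcal H$, the clients $k(t,j)$ are independent, and $k(t,j)$ is uniform on $\mathcal K_{s(t,j)}$.

In [1], Assumption 3.3 appears in the equivalent form $\frac1K\sum_{k\in\mathcal K_t}\|\Delta_k(\theta_t)-d_t^\star\|^2\le\|d_t-d_t^\star\|^2+\rho^2$. Assumption 3.4 is given there in words. We have written out the meaning it has in the proof of [1, Lemma B.1], which factors expectations over different arrivals. Like [1], we take $\rho\le G$ in order-of-magnitude statements.

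### 3.1 Centering at the Cohort Mean

For a slot $(t,j)$ of version $s=s(t,j)$, define
$$
\xi_{t,j}=(t-s+1)^{-p}\big(\Delta_{k(t,j)}(\theta_s)-d_s\big).
$$
The final iterate depends only on total weights, so put
$$
b=A^\top\mathbf 1,\qquad v=(AW)^\top\mathbf 1,\qquad c=M^\top\mathbf 1 .
$$
Here $b_t$ is the total weight of buffer $t$, and $v_s$ is the total weight of version $s$. Exact momentum would give version $s$ the weight $c_s=1-\beta^{T-s+1}\in[0,1]$.

**Proposition 3.5.** *The iterates of (1) satisfy*
$$
\frac{\theta^\star_{T+1}-\theta_{T+1}}{\eta}
=\underbrace{D^\star(v-c)}_{x:\ \text{momentum bias}}
+\underbrace{(D-D^\star)v}_{y:\ \text{cohort noise}}
+\underbrace{\frac1C\sum_{t=1}^T\sum_{j=1}^Cb_t\,\xi_{t,j}}_{z:\ \text{arrival noise}}. \tag{3}
$$

Indeed, $r_t=\sum_sW_{t,s}d_s+\frac1C\sum_j\xi_{t,j}$ by definition. Therefore $Rb=Dv+z$, and subtracting $D^\star c$ gives (3).

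### 3.2 Main Result: The Full-Rank Bound

**Theorem 3.6.** *Suppose that Assumptions 3.2–3.4 hold and that $W$ has full rank almost surely. For every $T\ge1$ and $\eta>0$,*
$$
\mathbb E\Big\|\frac1T\big(\theta^\star_{T+1}-\theta^{\rm MA}_{T+1}\big)\Big\|^2
\le\min\{T,2\}\,\eta^2\Big(G^2+\frac{\rho^2}{TC}\,\mathbb E\|A\|_F^2\Big). \tag{4}
$$
*In particular, the left side is at most*
$$
\eta^2\Big(TG^2+\frac{2\rho^2}{TC}\,\mathbb E\|A\|_F^2\Big), \tag{5}
$$
*and it is $\mathcal O(G^2)$ when $\eta=\mathcal O(1/\sqrt T)$ and $\mathbb E\|A\|_F^2=\mathcal O(CT^2)$.*

The last sentence is [1, Theorem 3.7]. The proof is in Appendix A.1 and follows the three terms of (3). Full rank removes $x$, Cauchy–Schwarz bounds $y$, and the $TC$ summands of $z$ are orthogonal. The extension to arbitrary rank comes directly after it.

## 4 Related Work

**Momentum under asynchrony.** Mitliagkas et al. [5] showed that asynchrony acts like additional momentum. The algorithm, the matrix $W$, the bias term $x$ and the theorem studied here are due to Yu et al. [1], who take the matrix form of momentum from Denisov et al. [6]. We know of no proof of the theorem other than theirs. Shi et al. [9] and Dahan et al. [10] restore the momentum weights of individual delayed gradients and prove convergence rates. Their algorithms differ from MA, which can reweight only whole buffers.

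**Ordering randomness in asynchronous analyses.** Mania et al. [7] and Leblond et al. [8] emphasized that the order in which asynchronous updates are labeled determines whether they are conditionally unbiased. We follow that principle when choosing the order in which to reveal clients. Our other tools are classical: identity (2) is the orthogonality of martingale increments [11], and separating variation between and within samples is standard in multi-phase sampling [12]. Our contribution is to apply them to (3) in place of the correlation analysis of [1].

## 5 Conclusion

The error bound for momentum approximation follows from centering each update at its cohort mean. The correlated part of the sampling error then collects into $T$ terms with weights in $[0,1]$, and the rest is a martingale. This shortens the proof and sharpens the bound.

## Appendix A: Details of the Analysis

### A.1 Proof of Results

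**Proof of Theorem 3.6.** Since $AW=M$, we have $v=c$ and $x=0$ in (3).

*Cohort noise.* The cohort $\mathcal K_s$ is uniform given $\theta_s$, so convexity and Assumption 3.2 give $\mathbb E\|d_s-d_s^\star\|^2\le G^2$. By Cauchy–Schwarz and $c\in[0,1]^T$,
$$
\mathbb E\|y\|^2\le\|c\|^2\sum_{s=1}^T\mathbb E\|d_s-d_s^\star\|^2\le T^2G^2. \tag{6}
$$

*Arrival noise.* Start from $\mathcal H$, which determines $b$, and reveal the clients $k(t,j)$ one at a time, buffer by buffer. Just before slot $(t,j)$ is revealed, (1) has determined $\theta_1,\dots,\theta_t$, and hence $d_1,\dots,d_t$ and all earlier $\xi$'s. By Assumption 3.4, the client $k(t,j)$ is still uniform on its cohort. Thus $\xi_{t,j}$ has conditional mean zero. By Assumption 3.3 and $p\ge0$, its conditional second moment is at most $\rho^2$. Now (2) gives
$$
\mathbb E\|z\|^2=\frac1{C^2}\sum_{t,j}\mathbb E\big[b_t^2\|\xi_{t,j}\|^2\big]
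\le\frac{\rho^2}{C}\,\mathbb E\|b\|^2\le\frac{T\rho^2}{C}\,\mathbb E\|A\|_F^2. \tag{7}
$$

For $T\ge2$, use $\|y+z\|^2\le2\|y\|^2+2\|z\|^2$ and multiply by $\eta^2/T^2$ to obtain (4). For $T=1$ the factor 2 is unnecessary, because $\mathcal H$ determines $y$ and $\mathbb E[z\mid\mathcal H]=0$. Finally, (4) implies (5), and under the stated growth conditions (4) is $\mathcal O(G^2/T+\rho^2)=\mathcal O(G^2)$. ∎

This completes the proof of the main theorem. The rest of the appendix concerns extensions.

**Arbitrary rank and the baselines.** Theorem 3.6 allows the schedule to depend on the cohorts. We now take it to be independent of them, as happens with i.i.d. client delays. The proofs of [1, Theorems B.3 and B.4] make the same simplification implicitly, when they apply $\mathbb E\|d_s-d_s^\star\|^2\le G^2$ alongside weights that depend on $W$.

For MA, the rank deficiency is measured in [1] by
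$$
\alpha_i=\frac{\|(AW)_{[i,:]}\|^2}{\|M_{[i,:]}\|^2},\qquad\Lambda_T=\sum_{i=1}^Ti\,\mathbb E[1-\alpha_i],
$$
where $\Lambda_T$ is denoted $A(T)$. Write $\mathcal E=\mathbb E\|(\theta^\star_{T+1}-\theta_{T+1})/T\|^2$ for the error of a method, and let $\mu=\min\{T,2\}$. Synchronous momentum means (1) with $A=M$ and $r_t=d_t$.

**Theorem A.1.** *Suppose that Assumptions 3.1–3.4 hold and that the schedule is independent of the cohorts. Then*
$$
\begin{aligned}
\text{(a)}\quad&\mathcal E^{\rm MA}\le\eta^2\Big(\frac{G^2}T+\frac{\rho^2}{TC}\mathbb E\|A\|_F^2\Big)&&\text{if $W$ has full rank},\\
\text{(b)}\quad&\mathcal E^{\rm MA}\le\mu\eta^2\Big(\frac{S^2\Lambda_T}T+G^2+\frac{\rho^2}{TC}\mathbb E\|A\|_F^2\Big)&&\text{for any rank},\\
\text{(c)}\quad&\mathcal E^{\rm async}\le\mu\eta^2\Big(4\big(1-\tfrac1T\big)^2S^2+G^2+\frac{\rho^2}{TC}\Big),\\
\text{(d)}\quad&\mathcal E^{\rm sync}\le\frac{\eta^2G^2}{KT}.
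\end{aligned}
$$

**Proof.** Start from the schedule alone, which determines $b$ and $v$. Reveal the clients as before, but reveal $\mathcal K_t$ only just ahead of buffer $t$. At that moment $\theta_t$ is known and $\mathcal K_t$ is uniform. So the terms $v_t(d_t-d_t^\star)$ of $y$ join the same martingale difference sequence, and (2) gives
$$
\mathbb E\|y+z\|^2\le G^2\,\mathbb E\|v\|^2+\frac{\rho^2}C\,\mathbb E\|b\|^2. \tag{8}
$$
Also $\|x\|\le S\|v-c\|_1$. If $T=1$, then $W=[1]$ and $A=M$, so $x=0$. For every $T$ we therefore have
$$
\mathcal E\le\frac{\mu\eta^2}{T^2}\,\mathbb E\Big[S^2\|v-c\|_1^2+G^2\|v\|^2+\frac{\rho^2}C\|b\|^2\Big]. \tag{9}
$$

(a) Use (8) with $x=0$, $\|v\|^2=\|c\|^2\le T$ and $\|b\|^2\le T\|A\|_F^2$.

(b) By least squares, row $i$ of $AW$ is an orthogonal projection of $M_{[i,:]}$, and $\|M_{[i,:]}\|\le1$. Summing the rows gives $\|v\|\le T$. By Pythagoras, row $i$ of $AW-M$ has squared norm at most $1-\alpha_i$. It has at most $i$ nonzero entries, so
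$$
\|v-c\|_1^2\le\Big(\sum_{i=1}^T\sqrt{i(1-\alpha_i)}\Big)^2\le T\sum_{i=1}^Ti(1-\alpha_i).
$$
Substitute these bounds and $\|b\|^2\le T\|A\|_F^2$ into (9).

(c) Here $b=c\in[0,1]^T$ and $v=W^\top c$. The rows of $W$ are nonnegative with sum at most 1, and the first row of $W-I$ is zero. Hence $\|b\|^2\le T$, $\|v\|\le T$ and $\|v-c\|_1\le2(T-1)$. Apply (9).

(d) The difference of the iterates is $\eta\sum_tc_t(d_t-d_t^\star)$, a sum of martingale differences. The vectors $\Delta_k(\theta_t)-d_t^\star$ sum to zero over the population, so those of two distinct random clients have nonpositive expected inner product. Thus $\mathbb E\|d_t-d_t^\star\|^2\le G^2/K$, and (2) applies. ∎

Part (b) implies the arbitrary-rank bound [1, Theorem B.4], which is (5) plus $2\eta^2S^2\Lambda_T/T$. Since $4(T-1)\le T^2$, part (c) implies the asynchronous bound $\eta^2(2TS^2+TG^2+2\rho^2/C)$ of [1, Theorem 3.6]. Part (d) implies that theorem's synchronous bound $\frac12\eta^2TG^2$ unless $K=T=1$. In that case the constant $\frac12$ is not valid, since for $\beta=0$ the error can equal $\eta^2G^2$.

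### A.2 Discussion

**Comparison with the original proof.** Estimate (7) replaces Lemmas B.1 and B.2 of [1] and their row-by-row application. Summing the rows before taking norms is what saves a factor of order $T$ in the $G^2$ term. The argument also avoids two steps of [1] that need repair. First, Lemma B.1 treats $d_s-d_s^\star$ as fixed given the cohorts and counts, although $\theta_s$ depends on which clients arrived earlier. Second, the final estimates bound $\sum_{i\le T}i$ by $T^2/2$. Theorem 3.6 shows that the stated bound (5) is nevertheless correct.

**Arbitrary rank with a dependent schedule.** Estimate (7) and the deterministic bounds in part (b) use neither full rank nor independence of the schedule. Moreover, $\|y\|\le T\|D-D^\star\|_F$, so $\mathbb E\|y\|^2\le T^3G^2$. Bounding the three terms of (3) separately gives
$$
\mathcal E^{\rm MA}\le3\eta^2\Big(\frac{S^2\Lambda_T}T+TG^2+\frac{\rho^2}{TC}\mathbb E\|A\|_F^2\Big)
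$$
under Assumptions 3.1–3.4 alone.

**Arrivals without replacement.** In a deployed system, a client reports at most once per dispatch. Suppose then, in place of Assumption 3.4, that given $\mathcal H$ the slots of version $s$ receive distinct uniformly random members of $\mathcal K_s$, independently over $s$. If $K=1$ then $z=0$, so let $K\ge2$.

Reveal the clients one *version* at a time. Buffers before $s$ contain only versions below $s$, so $\theta_s$ is known before version $s$ is revealed. The part of $z$ of version $s$ is $\sum_lw_lu_l$, where $l$ runs over the slots $(t,j)$ of that version and
$$
w_l=\frac{b_t(t-s+1)^{-p}}C,\qquad u_l=\Delta_{k(t,j)}(\theta_s)-d_s.
$$
This part has conditional mean zero. Let $\sigma^2\le\rho^2$ be the variance of the cohort. Its centered updates sum to zero, so conditionally $\mathbb E\langle u_l,u_{l'}\rangle=-\sigma^2/(K-1)$ for $l\ne l'$. The conditional second moment of $\sum_lw_lu_l$ is therefore
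$$
\frac{\sigma^2}{K-1}\Big(K\sum_lw_l^2-\Big(\sum_lw_l\Big)^2\Big)\le\frac{K\rho^2}{K-1}\sum_lw_l^2 .
$$
Over all slots, $\sum_l w_l^2\le\|b\|^2/C$. Hence (7) holds with $K\rho^2/(K-1)$ in place of $\rho^2$. So does (8), if $\mathcal K_s$ is revealed just ahead of version $s$. Both theorems thus hold with this substitution. For an independent schedule, part (a) and $K/(K-1)\le2$ give (5) with its constants unchanged.

## Appendix B: Limitations

Like the theorems of [1], our results compare two weighted sums along one trajectory and are not convergence rates for a training loss. They do not cover privacy noise or adaptive preconditioners. The growth condition $\mathbb E\|A\|_F^2=\mathcal O(CT^2)$ remains a hypothesis of the $\mathcal O(G^2)$ conclusion, although none of the explicit inequalities needs it.
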